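# How Many Cells Does a Counting Quantifier Need? Optimal Encodings of Local Sentences for Weighted First-Order Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting (WFOMC) with two variables and counting quantifiers is commonly solved by encoding the quantifiers with universal sentences and cardinality constraints. The number of valid cells of the encoding sets the degree of the standard runtime bound. We ask how small that number can be. We answer exactly for *local* sentences, a class with unnested counting that contains the counting conjuncts of the usual normal form. When weights may be complex and depend on the domain size, the optimum is a sum of border ranks, one for each cell of the input. In particular, $\forall x\exists^{=k}y\,R(x,y)$ needs exactly $2k+1$ cells, and the cell counts reported by Tóth and Kuželka for regular graphs and digraphs are optimal. For one explicit family of sentences, the optimum grows with the exponent of matrix multiplication. Even with an auxiliary linear order, $\exists^{=k}$ needs $\Omega(k/\log k)$ cells. The lower bounds are unconditional, and they concern encodings rather than arbitrary algorithms.

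## 1 Introduction

WFOMC asks for the total weight of the models of a sentence on a domain of size $n$. It underlies lifted probabilistic inference and also serves as a tool in enumerative combinatorics. For a universally quantified two-variable sentence with $p$ valid cells, it can be solved with $\mathcal O(n^{p+1})$ arithmetic operations (Van den Broeck, 2011; Beame et al., 2015).

Richer languages are usually reduced to that case. Existential quantifiers are removed using negative weights (Van den Broeck et al., 2014). Counting quantifiers, which give the logic $\mathbf C^2$, are removed using cardinality constraints (Kuželka, 2021). Such steps add predicates, and with them cells.

Tóth and Kuželka (2024) measured this cost. They showed that the original encoding of $\exists^{=k}$ multiplies the number of cells by a factor exponential in $k$, and they designed one with a quadratic factor. Sun et al. (2026) then obtained a runtime degree linear in $k$ with an algorithm that avoids encoding the quantifiers. All of these results are upper bounds. In this paper, we ask what the best possible encoding is:

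> *What is the least number of valid cells in an encoding of a given counting sentence?*

We answer the question for local sentences (Definition 2). To every cell $\tau$ of such a sentence we attach a function $f_\tau$, which records the degree vectors that an element in $\tau$ can have in a model. With complex weights that may depend on $n$, the least number of cells is

$$\sum_\tau \operatorname{brk}(f_\tau),$$

where $\operatorname{brk}(f)$ is the least $p$ such that $f$ is a limit of sums of $p$ exponentials. The lower bound allows any number of fresh predicates and arbitrary cardinality constraints. The matching encoding uses a single linear constraint, whose role is to take the limit.

Section 2 gives the background. Section 3 proves the lower bound, and Section 4 constructs the encoding that meets it. Section 5 evaluates the optimum for several families of sentences and treats encodings with a linear order. Related work is discussed in Section 6, and Section 7 concludes.

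## 2 Background

We write $[n]=\{1,\dots,n\}$, and $[\![\cdot]\!]$ for the indicator of a condition. Put $\delta_k(d)=[\![d=k]\!]$. For vectors, $\mathbf z^{\mathbf d}=\prod_j z_j^{d_j}$ with $0^0=1$, $\mathbf d!=\prod_j d_j!$ and $|\mathbf d|=\sum_j d_j$. The $j$-th unit vector is $\mathbf 1_j$.

### 2.1 First-Order Logic

Vocabularies are finite and consist of unary and binary predicates. Sentences contain no constants. A *world* is an interpretation on a finite nonempty domain.

A *cell* is a maximal consistent conjunction of literals in the single variable $x$, including literals on atoms $R(x,x)$. We write $\tau(a)$ for the cell of an element $a$. A *2-type* describes an ordered pair of distinct elements. It consists of their two cells and the truth values of all atoms $R(x,y)$ and $R(y,x)$.

A $\mathbf{UFO}^2$ sentence has the form $\forall x\forall y\,\theta(x,y)$ with $\theta$ quantifier-free. A cell is *valid* for it if the cell satisfies $\theta(x,x)$.

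For an ultimately periodic set $\mathcal A\subseteq\mathbb N$, the formula $\exists^{\in\mathcal A}y\,\psi$ says that the number of witnesses lies in $\mathcal A$. This covers $\exists^{=k}$, $\exists^{\le k}$, $\exists^{\ge k}$ and modulo counting.

A *cardinality constraint* is any condition on $n$ and on the numbers $|P|$ of true ground atoms of the predicates. It is *linear* if it has the form $\sum_P\alpha_P|P|=\alpha n$ with integer coefficients.

### 2.2 Weighted Model Counting and Encodings

Each predicate $P$ has a weight $w(P)$ for its true ground atoms and a weight $\overline w(P)$ for its false ones. Unspecified weights equal $1$. The weight of a world is the product over all ground atoms, and $\mathrm{WFOMC}(\Gamma,n,w,\overline w)$ is the total weight of the models of $\Gamma$ on $[n]$. A fixed linear constraint can be removed by interpolation at the price of $\mathcal O(n^2)$ WFOMC calls, as in Kuželka (2021).

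**Definition 1 (Encoding).** An *encoding* of a sentence $\Gamma$ on domain size $n$ consists of

- a $\mathbf{UFO}^2$ sentence $\Theta$ over the predicates of $\Gamma$ and some fresh predicates,
- a cardinality constraint $\Upsilon$, and
- complex weights for the fresh predicates,

with the following property. For a world $\omega$ on $[n]$ over the predicates of $\Gamma$, let $W(\omega)$ be the total weight of its expansions to the fresh predicates that satisfy $\Theta\wedge\Upsilon$. Then, for some $c\neq0$ and all $\omega$,

$$W(\omega)=c\cdot[\![\omega\models\Gamma]\!].$$

The *size* of the encoding is the number of valid cells of $\Theta$. The *cell number* $\operatorname{cells}(\Gamma)$ is the least $p$ such that $\Gamma$ has an encoding of size at most $p$ on every domain size $n\ge2$.

This is exactly the property needed to replace $\Gamma$ by $\Theta\wedge\Upsilon$ inside any conjunction, as the known reductions do (see Appendix A). Every part of an encoding may depend on $n$.

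### 2.3 Local Sentences

**Definition 2 (Local Sentence).** Let $\Gamma=\forall x\,\varphi(x)$, where $\varphi$ is a Boolean combination of atoms in $x$ and of formulas $\exists^{\in\mathcal A}y\,\psi(x,y)$ with $\psi$ quantifier-free. We call these $\psi$ the *counted formulas*. A 2-type is *silent* if it falsifies both $\psi(x,y)$ and $\psi(y,x)$ for every counted formula $\psi$. Otherwise it is a *link*.

The sentence $\Gamma$ is *local* if it has a model and any two cells that occur in its models, equal or not, can be joined by a silent 2-type.

The name "silent" follows Pratt-Hartmann (2005). A satisfiable sentence of this form is local whenever each counted formula implies that some binary atom holds between $x$ and $y$. Universal conditions are written with $\exists^{=0}$. For instance, symmetry of $E$ is $\forall x\exists^{=0}y\,(E(x,y)\wedge\neg E(y,x))$.

Tóth and Kuželka (2024) write an arbitrary $\mathbf C^2$ sentence as a conjunction of a part without counting quantifiers and

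$$\Phi=\bigwedge_{i=1}^m\forall x\,\bigl(P_i(x)\Leftrightarrow\exists^{=k_i}y\,R_i(x,y)\bigr).\tag{1}$$

The sentence $\Phi$ is local.

Given disjoint models of a local sentence, we may join all pairs across them by silent 2-types. No count changes, so the result is again a model. We call it a *silent union*.

### 2.4 Border Rank

**Definition 3 (Border Rank).** A *$p$-term sum* is a function $\mathbb N^m\to\mathbb C$ of the form $\mathbf d\mapsto\sum_{i=1}^p w_i\mathbf z_i^{\mathbf d}$ with $w_i\in\mathbb C$ and $\mathbf z_i\in\mathbb C^m$. The *border rank* $\operatorname{brk}(f)$ is the least $p$ such that, on every finite subset of $\mathbb N^m$, the function $f$ is a limit of $p$-term sums.

The *Hankel rank* $\operatorname{hrk}(f)$ is the rank of the infinite matrix $(f(\mathbf d+\mathbf d'))_{\mathbf d,\mathbf d'}$, that is, the dimension spanned by the shifts of $f$. We call $f$ *periodic* if there are $K$ and $Q\geq1$ such that $f(\mathbf d+Q\mathbf 1_j)=f(\mathbf d)$ whenever $d_j\ge K$.

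**Lemma 1.**

1. *$\operatorname{hrk}(f)\le\operatorname{brk}(f)$.*
2. *Border rank is subadditive, and it is submultiplicative under pointwise products.*
3. *Replacing $f(\mathbf d)$ by $f(M\mathbf d)$, for a matrix $M$ over $\mathbb N$, does not increase it. In particular, neither does setting some arguments to zero.*
4. *$\operatorname{brk}(\delta_k)=k+1$, and every periodic function has finite border rank.*

*Proof.* The Hankel matrix of a $p$-term sum has rank at most $p$, and the vanishing of minors survives limits. This proves the first claim. The next two hold for exponential sums and pass to limits.

The Stirling numbers of the second kind satisfy

$$S(d,k)=\sum_{j=0}^k\frac{(-1)^{k-j}}{j!\,(k-j)!}\,j^d,\qquad S(d,k)=0\ \text{ for } d<k,\qquad S(k,k)=1.\tag{2}$$

Hence $\varepsilon^{d-k}S(d,k)$ is a $(k+1)$-term sum that tends to $\delta_k(d)$ as $\varepsilon\to0$. The shifts $\delta_0,\dots,\delta_k$ are independent, so $k+1$ is optimal. Finally, a periodic function is a linear combination of products of functions $\delta_k(d_j)$ and $\zeta^{d_j}$ with $\zeta^Q=1$. ∎

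## 3 A Lower Bound for All Encodings

The lower bound uses only one property of encodings. Fix $\Theta$, $\Upsilon$ and the weights. For a map $\sigma$ from $[n]$ to the valid cells of $\Theta$, let $W_\sigma(\omega)$ be the part of $W(\omega)$ coming from expansions in which each element $a$ has the cell $\sigma(a)$. Thus $W=\sum_\sigma W_\sigma$.

**Lemma 2.** *Let $a,a',b$ be distinct elements with $\sigma(a)=\sigma(a')$. Obtain $\omega'$ from $\omega$ by exchanging the truth values of $R(a,b)$ and $R(a',b)$, and of $R(b,a)$ and $R(b,a')$, for every binary $R$. Then $W_\sigma(\omega')=W_\sigma(\omega)$.*

*Proof.* Perform the same exchange on the fresh predicates. This is a bijection between the expansions of $\omega$ and of $\omega'$ that have the cells $\sigma$. Since $a$ and $a'$ have the same cell, it swaps the 2-types of $(a,b)$ and $(a',b)$ and changes nothing else. It therefore preserves the truth of $\Theta$, all cardinalities, and the weight. ∎

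### 3.1 A Worked Example on Exchanging Arcs

Consider loopless digraphs with all out-degrees equal to $k$:

$$\Psi_k=\bigl(\forall x\,\neg R(x,x)\bigr)\wedge\bigl(\forall x\exists^{=k}y\,R(x,y)\bigr).$$

**Lemma 3.** *Let $V\subseteq[n]$ have $n-k-1$ elements. Let $\mathcal T$ be a set of triples $(a,a',b)$ of distinct elements of $V$. Suppose that the $2|\mathcal T|$ pairs $\{a,b\}$ and $\{a',b\}$ are all different, and that each element occurs as $a$ or $a'$ in at most $k$ triples. Then every encoding of $\Psi_k$ on domain size $n$ admits a map $\sigma$ into its valid cells with $\sigma(a)\ne\sigma(a')$ for all triples.*

*Proof.* In each triple, choose either the arc $a\to b$, with sign $+1$, or the arc $a'\to b$, with sign $-1$. The signed generating function of the resulting out-degree sequences is

$$\prod_{(a,a',b)\in\mathcal T}(z_a-z_{a'}).$$

This polynomial is nonzero, so some monomial $\prod_{a\in V} z_a^{j_a}$ has a nonzero coefficient. Note that $j_a\le k$.

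Make the $k+1$ elements outside $V$ a complete loopless digraph, and give each $a\in V$ a fixed set of $k-j_a$ arcs into it. The choices now define $2^{|\mathcal T|}$ signed worlds, and

$$\sum_\omega\operatorname{sgn}(\omega)\,[\![\omega\models\Psi_k]\!]$$

is the chosen coefficient. Hence $\sum_\omega\operatorname{sgn}(\omega)W_\sigma(\omega)\neq0$ for some $\sigma$.

Suppose that some triple had $\sigma(a)=\sigma(a')$. Reversing the choice in that triple changes the sign and, by Lemma 2, preserves $W_\sigma$. The sum would then vanish. ∎

For large $n$, take $k+1$ elements and one triple for each pair of them, each with its own $b$. The map $\sigma$ is injective on these $k+1$ elements, so $\Psi_k$ needs at least $k+1$ cells.

The general proof follows the same plan. We find a signed family of worlds on which $\Gamma$ has a nonzero sum, while every small encoding has sum zero.

### 3.2 Signatures

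Let $\Gamma$ be local, and let $\mathcal E$ be its set of links. The *degree vector* $\mathbf d(a)\in\mathbb N^{\mathcal E}$ counts, for each link $e$, the elements $b\neq a$ such that $(a,b)$ has the 2-type $e$.

**Definition 4 (Signature).** The *signature* of a cell $\tau$ is the function $f_\tau:\mathbb N^{\mathcal E}\to\{0,1\}$ such that $f_\tau(\mathbf d)=1$ if and only if some element of some model of $\Gamma$ has the cell $\tau$ and the degree vector $\mathbf d$. We put

$$\beta(\Gamma)=\sum_\tau\operatorname{brk}(f_\tau).$$

**Lemma 4.** *The signatures are periodic, and every world $\omega$ satisfies*

$$[\![\omega\models\Gamma]\!]=\prod_a f_{\tau(a)}(\mathbf d(a)).\tag{3}$$

*Proof.* The number of witnesses of a counted formula $\psi$ at $a$ is $[\![\psi(a,a)]\!]+\sum_{e\models\psi}d_e(a)$. Hence the truth of $\varphi(a)$ depends only on $\tau(a)$ and $\mathbf d(a)$, which gives (3).

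Choose $K_0$ and $Q$ such that every set $\mathcal A$ in $\Gamma$ has period $Q$ from $K_0$ on. Let $a$ be an element of a model, with cell $\tau$ and degree vector $\mathbf d$, where $d_e\ge K_0+Q$. Take a silent union of two copies of the model, and let $a'$ be the twin of $a$. For $Q$ elements $b$ such that $(a,b)$ has the type $e$, exchange the 2-types of $(a,b)$ and $(a',b)$.

Now $a$ and $a'$ have the vectors $\mathbf d-Q\mathbf 1_e$ and $\mathbf d+Q\mathbf 1_e$, and all other vectors are unchanged. Each affected count changes by $Q$ and remains at least $K_0$, so we still have a model. Thus $f_\tau(\mathbf d)=1$ implies $f_\tau(\mathbf d\pm Q\mathbf 1_e)=1$ whenever $d_e\geq K_0+Q$. This gives periodicity with $K=K_0+Q$. ∎

### 3.3 Deriving the Lower Bound

The next lemma turns any lower bound on border rank into a signed family. Let $L$ be a finite set in which each element has a *kind* $e\in\mathcal E$. For a map $\pi:L\to[t]$, let $\mathbf d_i(\pi)\in\mathbb N^{\mathcal E}$ count the elements of $\pi^{-1}(i)$ by kind.

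**Lemma 5.** *Let $f:\mathbb N^{\mathcal E}\to\mathbb C$ have $\operatorname{brk}(f)>p$. Then there are $t\geq1$ vectors $\mathbf d_1,\dots,\mathbf d_t$ in the support of $f$ with the following property. Let $\mathbf D=\sum_i\mathbf d_i$, and let $L$ have $D_e$ elements of each kind $e$. There are complex numbers $\lambda(\pi)$, one for each $\pi:L\to[t]$, such that*

$$\sum_\pi\lambda(\pi)\prod_{i=1}^t f(\mathbf d_i(\pi))\ne0,\tag{4}$$

*while for every set $\mathcal S$ with $|\mathcal S|\le p$ and all maps $\sigma:[t]\to\mathcal S$ and $\kappa:L\to\mathcal S$,*

$$\sum_{\pi:\ \sigma\circ\pi=\kappa}\lambda(\pi)=0.\tag{5}$$

*Proof.* On some finite subset of $\mathbb N^{\mathcal E}$, the function $f$ lies outside the closure of the $p$-term sums. Those sums form the image of a polynomial map, so their Euclidean and Zariski closures agree. Hence some polynomial $F$, in variables $X_{\mathbf d}$ standing for the values of a function, vanishes on all $p$-term sums and has $F(f)\neq0$.

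The $p$-term sums are closed under the scalings $g(\mathbf d)\mapsto\alpha\,\mathbf u^{\mathbf d}g(\mathbf d)$. After passing to a homogeneous component, we may therefore assume that all monomials $X_{\mathbf d_1}\cdots X_{\mathbf d_t}$ of $F$ have the same degree $t$ and the same sum $\mathbf D=\sum_i\mathbf d_i$. We have $t\ge1$ because $F(0)=0$. Some monomial is nonzero at $f$, and it supplies the vectors in the statement.

Write

$$F=\sum_{\mathbf v_1,\dots,\mathbf v_t}\gamma(\mathbf v_1,\dots,\mathbf v_t)\,X_{\mathbf v_1}\cdots X_{\mathbf v_t}$$

with $\gamma$ symmetric in its arguments, and define

$$\lambda(\pi)=\gamma\bigl(\mathbf d_1(\pi),\dots,\mathbf d_t(\pi)\bigr)\prod_i\mathbf d_i(\pi)!.$$

If $\sum_i\mathbf v_i=\mathbf D$, then exactly $\mathbf D!/\prod_i\mathbf v_i!$ maps $\pi$ have $\mathbf d_i(\pi)=\mathbf v_i$ for all $i$. So the left side of (4) equals $\mathbf D!\,F(f)\neq0$.

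For (5), consider the symmetric polynomial

$$G(\mathbf z_1,\dots,\mathbf z_t)=\sum_{\mathbf v_1,\dots,\mathbf v_t}\gamma(\mathbf v_1,\dots,\mathbf v_t)\prod_i\mathbf z_i^{\mathbf v_i}.$$

Evaluating $F$ at $\sum_{s\in\mathcal S}w_s\mathbf z_s^{\mathbf d}$ gives the identity

$$0=\sum_{\sigma:[t]\to\mathcal S}G(\mathbf z_{\sigma(1)},\dots,\mathbf z_{\sigma(t)})\prod_i w_{\sigma(i)}.$$

Two maps $\sigma$ that give the same monomial in the $w_s$ differ by a permutation of $[t]$, so they give the same value of $G$. Hence $G(\mathbf z_{\sigma(1)},\dots,\mathbf z_{\sigma(t)})=0$ identically, for each $\sigma$.

Now take a variable $y_\ell$ for each $\ell\in L$. Substitute for $z_{s,e}$ the sum of the $y_\ell$ over all $\ell$ of kind $e$ with $\kappa(\ell)=s$. The coefficient of $\prod_\ell y_\ell$ in $\prod_i\mathbf z_{\sigma(i)}^{\mathbf v_i}$ is $\prod_i\mathbf v_i!$ times the number of maps $\pi$ with $\sigma\circ\pi=\kappa$ and $\mathbf d_i(\pi)=\mathbf v_i$ for all $i$. Its coefficient in $G(\mathbf z_{\sigma(1)},\dots,\mathbf z_{\sigma(t)})$ is therefore the left side of (5), which must be zero. ∎

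**Theorem 1.** *Let $\Gamma$ be local. For every sufficiently large $n$ on which $\Gamma$ has a model, every encoding of $\Gamma$ on domain size $n$ has at least $\beta(\Gamma)$ valid cells.*

*Proof.* For each cell $\tau$ with $f_\tau\ne0$, apply Lemma 5 to $f_\tau$ with $p=\operatorname{brk}(f_\tau)-1$. We obtain vectors $\mathbf d_{\tau,i}$ for $i\in[t_\tau]$, and coefficients $\lambda_\tau$.

First, we build the worlds. For each pair $(\tau,i)$, take a separate model containing an element with the cell $\tau$ and the vector $\mathbf d_{\tau,i}$. Call that element a *center*, and call the elements linked to it its *leaves*. Identify the centers of cell $\tau$ with $[t_\tau]$, and let $L_\tau$ be the set of their leaves. The kind of a leaf is the link from its center to it.

Let $n_0$ be the total size of these models. The sizes of models of $\Gamma$ are closed under addition, so they include all large multiples of their greatest common divisor. Hence, for $n$ as in the statement, we can add one more model of size $n-n_0$.

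Form a silent union of all these models. For pairs consisting of a center and another center's leaf, in that order, use a fixed silent 2-type that depends only on the two cells.

For a family $\pi$ of maps $\pi_\tau:L_\tau\to[t_\tau]$, define a world $\omega_\pi$ by reattaching the leaves. Each $\ell\in L_\tau$ is joined to the center $\pi_\tau(\ell)$ by its original link, and to every other center by the fixed silent 2-type. Put $\lambda(\pi)=\prod_\tau\lambda_\tau(\pi_\tau)$.

Only the degree vectors of the centers depend on $\pi$. By (3) and (4),

$$\sum_\pi\lambda(\pi)\,[\![\omega_\pi\models\Gamma]\!]=\prod_\tau\ \sum_{\pi_\tau}\lambda_\tau(\pi_\tau)\prod_i f_\tau(\mathbf d_i(\pi_\tau))\ne0.\tag{6}$$

Second, suppose that $\Theta$ has fewer than $\beta(\Gamma)$ valid cells. Each of them extends exactly one cell of the original vocabulary. So for some $\tau$, the set $\mathcal S$ of valid cells extending $\tau$ has fewer than $\operatorname{brk}(f_\tau)$ members.

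Fix $\sigma$. Unless $\sigma$ maps all centers of cell $\tau$ into $\mathcal S$, every $W_\sigma(\omega_\pi)$ is zero. If it does, fix all components of $\pi$ other than $\pi_\tau$. By Lemma 2, moving a leaf between two centers with the same value of $\sigma$ preserves $W_\sigma$. Hence $W_\sigma(\omega_\pi)$ depends on $\pi_\tau$ only through $\sigma\circ\pi_\tau$, and (5) gives

$$\sum_{\pi_\tau}\lambda_\tau(\pi_\tau)\,W_\sigma(\omega_\pi)=0.$$

Summing over the other components and over $\sigma$ yields $\sum_\pi\lambda(\pi)W(\omega_\pi)=0$. For an encoding, this contradicts (6). ∎

The family $(\omega_\pi,\lambda(\pi))$ does not depend on $\Theta$, and the final identity is linear in $W$. The proof therefore shows more: $[\![\omega\models\Gamma]\!]$ is not even a linear combination of functions $W$ that each use fewer than $\beta(\Gamma)$ cells. Combining many WFOMC calls linearly, as interpolation does, cannot save a cell.

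## 4 Meeting the Lower Bound

We now turn a border rank decomposition into an encoding. A cardinality constraint will extract the constant term of a series in $\varepsilon$. This is the device by which Bini (1980) made approximate bilinear algorithms exact.

### 4.1 Uniform Approximations

Definition 3 allows a different approximation on each finite set. An encoding needs one that works for all degrees at once.

Let $\mathbb O=\mathbb C[[\varepsilon]]$, and write $u\equiv v$ if $u-v\in\varepsilon\mathbb O$. We use the standard curve selection fact: if $\mathbf v$ lies in the closure of the image of a polynomial map $H:\mathbb C^r\to\mathbb C^s$, then $H(\mathbf x)\equiv\mathbf v$ for some vector $\mathbf x$ of formal Laurent series (see Bürgisser et al., 1997, Section 20.6).

**Lemma 6.** *Let $f:\mathbb N^m\to\mathbb C$ be periodic. There are at most $\operatorname{brk}(f)$ pairs of a nonzero Laurent series $w_i$ and a vector $\mathbf z_i\in\mathbb O^m$ such that*

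$$\sum_i w_i\mathbf z_i^{\mathbf d}\equiv f(\mathbf d)\qquad\text{for all }\mathbf d\in\mathbb N^m.$$

*Proof.* Let $p=\operatorname{brk}(f)$, let $K$ and $Q$ witness periodicity, and put $N=p+K+Q$. Curve selection gives $g(\mathbf d)=\sum_{i=1}^p w_i\mathbf z_i^{\mathbf d}$, with Laurent series entries, such that $g\equiv f$ on the box $\{0,\dots,N+p\}^m$. Let $T_j$ be the shift $(T_jg)(\mathbf d)=g(\mathbf d+\mathbf 1_j)$.

Suppose that some $z_{i,j}$ has a pole. Replace $g$ by $g-z_{i,j}^{-1}T_jg$. This deletes the $i$-th term and rescales the coefficients of the others. Since $z_{i,j}^{-1}\in\varepsilon\mathbb O$, the congruence survives on a box whose side is shorter by one. After at most $p$ steps, all remaining $\mathbf z_i$ lie in $\mathbb O^m$, and $g\equiv f$ on $\{0,\dots,N\}^m$. Discard the terms with $w_i=0$.

For each $j$, the function $g-f$ is now annihilated by

$$T_j^K\,(T_j^Q-1)\prod_i(T_j-z_{i,j}).$$

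This is a monic polynomial in $T_j$ over $\mathbb O$ of degree at most $N$. Every value of $g-f$ outside the box is thus an $\mathbb O$-linear combination of values with smaller $|\mathbf d|$. By induction, all values lie in $\varepsilon\mathbb O$. ∎

### 4.2 The Optimal Encoding

Each term of Lemma 6 will become one cell. The difficulty is that $w_i$ is a series, and selecting one of its monomials with unary predicates would create more cells. We therefore spread $w_i$ over the $n-1$ pairs that start at an element. Binary predicates without loops cost no cells.

**Lemma 7.** *Let $\Gamma$ be local, and let $g_\tau$ be periodic functions that satisfy (3) in place of the $f_\tau$. Then a single $\mathbf{UFO}^2$ sentence with at most $\sum_\tau\operatorname{brk}(g_\tau)$ valid cells and a single linear constraint encode $\Gamma$ on all domain sizes $n\ge2$. The weights are fixed complex polynomials in $1/(n-1)$, and $c=1$.*

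*Proof.* Apply Lemma 6 to each $g_\tau$. Index all resulting terms by a set $I$, and let $\tau_i$ be the cell to which the term $i$ belongs. Write

$$w_i=c_i\,\varepsilon^{\nu_i}u_i,\qquad c_i\in\mathbb C,\quad\nu_i\in\mathbb Z,\quad u_i\in1+\varepsilon\mathbb O.$$

Choose $h\ge0$ with $\nu_i\ge-h$ for all $i$. Put $z_{i,e}=1$ for silent $e$. For every 2-type $e$, let $\rho_{i,e}$ be the series $z_{i,e}\,u_i^{1/(n-1)}$ truncated after $\varepsilon^h$, and write

$$\rho_{i,e}=1+\sum_{s=0}^h r_{i,e,s}\,\varepsilon^s.$$

By the binomial series, each $r_{i,e,s}$ is a polynomial in $1/(n-1)$.

Introduce unary predicates $C_i$ with $w(C_i)=c_i$, and binary predicates $B_{i,e,s}$ with $w(B_{i,e,s})=r_{i,e,s}$. Let $\Theta$ state, for all $x$ and $y$, that

- exactly one atom $C_i(x)$ holds, and $C_i(x)\Rightarrow\tau_i(x)$;
- at most one atom $B_{i,e,s}(x,y)$ holds, and $B_{i,e,s}(x,y)\Rightarrow C_i(x)\wedge e(x,y)$;
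- no atom $B_{i,e,s}(x,x)$ holds.

There is exactly one valid cell for each $i\in I$. The constraint $\Upsilon$ is

$$\sum_i\nu_i\,|C_i|+\sum_{i,e,s}s\,|B_{i,e,s}|=0.\tag{7}$$

Fix a world $\omega$, and let $e(a,b)$ be the 2-type of $(a,b)$. Sum the weights of all expansions that satisfy $\Theta$, each multiplied by $\varepsilon$ raised to the left side of (7). The choices made at different first arguments are independent, so the sum equals

$$\prod_a\Bigl(\sum_{i:\ \tau_i=\tau(a)}c_i\,\varepsilon^{\nu_i}\prod_{b\ne a}\rho_{i,e(a,b)}\Bigr).$$

The value $W(\omega)$ is the constant term of this expression.

The inner product has $n-1$ factors, so it agrees with $u_i\mathbf z_i^{\mathbf d(a)}$ modulo $\varepsilon^{h+1}$. Since $\nu_i\ge-h$, the factor belonging to $a$ is congruent to

$$\sum_{i:\ \tau_i=\tau(a)}w_i\mathbf z_i^{\mathbf d(a)}\equiv g_{\tau(a)}(\mathbf d(a)).$$

Hence $W(\omega)=\prod_a g_{\tau(a)}(\mathbf d(a))=[\![\omega\models\Gamma]\!]$. ∎

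### 4.3 The Cell Number

**Theorem 2.** *Every local sentence $\Gamma$ satisfies*

$$\operatorname{cells}(\Gamma)=\sum_\tau\operatorname{brk}(f_\tau).$$

*The optimum is attained by one $\mathbf{UFO}^2$ sentence and one linear constraint, with weights that are complex polynomials in $1/(n-1)$.*

*Proof.* The lower bound is Theorem 1, since silent unions give arbitrarily large models. The upper bound follows from Lemmas 4 and 7. ∎

When the counted formulas are atoms $R_j(x,y)$, the answer can be read directly from the sentence.

**Corollary 1.** *Let $\Gamma=\forall x\,\varphi(x)$ be local, with counted formulas $R_1(x,y),\dots,R_m(x,y)$ on distinct predicates. For $\mathbf d\in\mathbb N^m$, let $g_\tau(\mathbf d)$ be the truth value of $\varphi$ at an element of cell $\tau$ that has $d_j$ successors under $R_j$ other than itself. Then*

$$\operatorname{cells}(\Gamma)=\sum_\tau\operatorname{brk}(g_\tau).$$

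*If $m\le3$, this equals $\sum_\tau\operatorname{hrk}(g_\tau)$.*

*Proof.* Each successor count is a sum of entries of the degree vector. Lemmas 1 and 7 therefore give the upper bound.

For the lower bound, fix an element $b$ of some model. Let $e_j$ be the link from $\tau$ to $\tau(b)$ whose only true atom between the two elements is $R_j(x,y)$. Suppose that $g_\tau(\mathbf d)=1$. Take a silent union of $|\mathbf d|$ copies of the model, and add an element of cell $\tau$. Join it to the copies of $b$, using each link $e_j$ exactly $d_j$ times, and make all other atoms between it and old elements false. No count at an old element changes, so this is a model. Thus $f_\tau$, restricted to the coordinates $e_1,\dots,e_m$, is $g_\tau$. Now apply Lemma 1 and Theorem 2.

The last claim is an affine form of an argument of Buczyńska and Buczyński (2014). The polynomials in the shifts $T_1,\dots,T_m$ that annihilate $g_\tau$ form an ideal $\mathcal I$ of codimension $r=\operatorname{hrk}(g_\tau)$. The quotient is Gorenstein, because the pairing $(u,v)\mapsto(uv\,g_\tau)(\mathbf 0)$ is nondegenerate on it. For $m\le3$, every finite Gorenstein subscheme of $\mathbb C^m$ is smoothable (see Buczyński and Jelisiejew, 2017, Sections 1.2 and 7.2). That is, $\mathcal I$ is a limit, in the Hilbert scheme, of ideals of $r$ distinct points.

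Fix monomials that form a basis modulo $\mathcal I$. They remain a basis modulo nearby ideals, and the expansion of any monomial in this basis varies continuously. For a nearby ideal of $r$ points, take the $r$-term sum on those points that agrees with $g_\tau$ at the exponents of the basis monomials. These sums converge to $g_\tau$ at every $\mathbf d$. ∎

## 5 Case Studies

Throughout this section, all counting parameters are at least $1$.

### 5.1 The Standard Quantifiers

**Theorem 3.** *The cell numbers are as in Table 1. For a conjunction of such sentences on disjoint vocabularies, they multiply. In particular, the sentence (1) on distinct predicates has*

$$\operatorname{cells}(\Phi)=\prod_{i=1}^m(4k_i+4).$$

| Sentence | Cell number |
|---|---|
| $\forall x\exists^{=k}y\,R(x,y)$, and likewise for $\exists^{\le k}$ and $\exists^{\ge k}$ | $2k+1$ |
| $\forall x\exists^{\equiv r\ (\mathrm{mod}\ k)}y\,R(x,y)$ | $2k$ |
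| $\forall x\,(P(x)\Leftrightarrow\exists^{=k}y\,R(x,y))$ | $4k+4$ |

*Table 1: Cell numbers of single quantifiers, with loops allowed.*

*Proof.* Apply Corollary 1 with $m=1$. Listing the shifts shows that $\delta_k$, $[\![d\le k]\!]$ and $[\![d\ge k]\!]$ have Hankel rank $k+1$. Similarly, $1-\delta_k$ has Hankel rank $k+2$, and the indicator of a residue class modulo $k$ has Hankel rank $k$. In a cell containing $R(x,x)$, the threshold or the residue drops by one. The three rows are thus $(k+1)+k$, $\ k+k$ and $(k+1)+(k+2)+k+(k+1)$.

For a conjunction, each $g_\tau$ is a product of such functions in separate variables. Its Hankel matrix is a Kronecker product, so Hankel ranks multiply. Border ranks are submultiplicative, so the two bounds meet. ∎

For $\forall x\exists^{=k}y\,R(x,y)$, the encoding of Tóth and Kuželka (2024) has $k+1$ valid cells without a loop and $k(k+1)/2$ with one. The first number is optimal, while the second can be lowered to $k$.

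For the normal form (1), the optimum needs neither complex nor varying weights. Consider one conjunct. Take fresh unary predicates $C_*,C_0,\dots,C_k,N$ and binary predicates $B_1,\dots,B_k$. Require that each element satisfies exactly one of $C_*,C_0,\dots,C_k$, and that

$$C_*(x)\Rightarrow\neg P(x),\qquad N(x)\Leftrightarrow\neg P(x)\wedge\neg C_*(x),$$

$$C_0(x)\Rightarrow\neg R(x,y),\qquad B_j(x,y)\Leftrightarrow C_j(x)\wedge R(x,y).$$

Add the constraint $\sum_j|B_j|+k|C_*|=kn$, and set

$$w(C_j)=\frac{(-1)^{k-j}}{j!\,(k-j)!},\qquad w(B_j)=j,\qquad w(N)=-1.$$

There are $4k+4$ valid cells.

To check correctness, fix the set $U$ of elements outside $C_*$. It contains all elements satisfying $P$. The constraint says that the out-degrees $d_a$ in $U$, loops included, sum to $k|U|$. By (2), summing over the $C_j$ gives $\prod_{a\in U}\pm S(d_a,k)$, with a minus sign where $P(a)$ fails. A nonzero product needs all $d_a\ge k$, so under the constraint it equals $\prod_{a\in U}\pm\delta_k(d_a)$. Summing over $U$ gives

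$$\prod_{a:\,P(a)}\delta_k(d_a)\prod_{a:\,\neg P(a)}\bigl(1-\delta_k(d_a)\bigr),$$

as required.

Each original cell has at most $k+2$ valid extensions. Conjoining these encodings with a $\mathbf{UFO}^2$ sentence that has $p$ valid cells, over a vocabulary containing all $P_i$ and $R_i$, therefore gives at most $p\prod_i(k_i+2)$ cells.

### 5.2 Regular Graphs and Digraphs

Tóth and Kuželka (2024) tabulate cell counts for three families of loopless graphs. An encoding tailored to the whole sentence might be expected to do better, for example by exploiting the symmetry of the edges. It cannot.

**Theorem 4.** *The cell number is $k+1$ for $k$-regular graphs, $l(k+1)$ for $k$-regular graphs with a proper vertex coloring by $l\ge2$ colors, and $(k+1)^2$ for digraphs with all in-degrees and out-degrees equal to $k$.*

*Proof.* The three sentences are local. They permit one, $l$ and one cell, respectively. In a permitted cell, the truth value of $\varphi$ is a product of functions $\delta_0$, which exclude forbidden links, and of one, one or two functions $\delta_k$. Each is applied to a sum of entries of the degree vector. Lemmas 1 and 7 give the upper bounds.

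For the lower bounds, we restrict the signatures.

- For regular graphs, keep the link representing an undirected edge. The graph $K_{k+1}$ shows that the restriction is $\delta_k$.
- For each color, keep the edge to one other color. The graph $K_{k,k}$ shows that the restriction is $\delta_k$.
- For digraphs, keep the two one-way links. A regular tournament on $2k+1$ vertices shows that the restriction is $\delta_k(d_1)\delta_k(d_2)$.

The Hankel ranks are $k+1$, $k+1$ and $(k+1)^2$. Now apply Theorem 2. ∎

These values agree with every entry for the new encoding in their Tables 1–3.

### 5.3 Edge-Colored Regular Graphs

When quantifiers interact, encoding them together can save a great deal. Let $\Lambda_{k,m}$, for $k\le m$, describe $k$-regular graphs with a proper edge coloring by $m$ colors. It says that $E_1,\dots,E_m$ are symmetric, irreflexive and pairwise disjoint, and that

$$\Bigl(\forall x\exists^{=k}y\,\bigvee_iE_i(x,y)\Bigr)\wedge\bigwedge_{i=1}^m\forall x\exists^{\le1}y\,E_i(x,y).$$

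Encoding the quantifiers one by one takes at least $2^m$ cells.

**Theorem 5.** *For $1\le k\le m$,*

$$\operatorname{cells}(\Lambda_{k,m})=\sum_{j=0}^k\binom m{\min(j,k-j)}.$$

*In particular, properly edge-colored cubic graphs need exactly $2m+2$ cells.*

*Proof.* Only one cell and $m$ links occur in models. On these links, the signature is

$$f(\mathbf d)=[\![\mathbf d\in\{0,1\}^m\text{ and }|\mathbf d|=k]\!],$$

since each such vector is realized by a $k$-dimensional cube. The other links contribute factors $\delta_0$, which do not affect border rank.

Restrict the Hankel matrix to zero-one vectors. It is block anti-diagonal, and its $j$-th block is the disjointness matrix of $j$-sets and $(k-j)$-sets. After complementing the columns, this is a set inclusion matrix, which has full rank (Gottlieb, 1966). As $k\le m$, that rank is $\binom m{\min(j,k-j)}$. This proves the lower bound.

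For the upper bound, consider the $k+1$ distinct numbers

$$J=\{0,\dots,\lfloor k/2\rfloor\}\cup\{m-\lceil k/2\rceil+1,\dots,m\}.$$

The polynomials $\binom X0,\dots,\binom Xk$ form a basis in degree at most $k$. So there are numbers $v_j$ with

$$\sum_{j\in J}v_j\binom ji=\binom mk\,\delta_k(i)\qquad(0\le i\le k).$$

For $H\subseteq[m]$ with $|H|\in J$, put $w_H=v_{|H|}/\binom m{|H|}$, and let $\boldsymbol\chi_H$ be the indicator vector of $H$. For a set $A$ of size $i\le k$,

$$\sum_{H\supseteq A}w_H=\sum_{j\in J}v_j\binom ji\Big/\binom mi=\delta_k(i).$$

Now consider

$$\sum_H\varepsilon^{-k}w_H\,(\varepsilon\boldsymbol\chi_H)^{\mathbf d}=\varepsilon^{|\mathbf d|-k}\sum_{H\supseteq\operatorname{supp}\mathbf d}w_H.$$

This is zero if the support of $\mathbf d$ has fewer than $k$ elements. It tends to zero if $|\mathbf d|>k$, and it equals one in the remaining case. Its limit is therefore $f(\mathbf d)$. The number of sets $H$ is the sum in the statement. ∎

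### 5.4 A Sentence for Matrix Multiplication

The border rank in Theorem 2 can be hard to determine. Take $3q^2$ binary predicates $X_{ij},Y_{ij},Z_{ij}$ with $i,j\in[q]$. Let $\Xi_q$ say that there are no loops and that, for every element, there are $i,j,l$ such that the element has exactly one successor under each of $X_{ij}$, $Y_{jl}$ and $Z_{li}$, and none under any other predicate. This is a local $\mathbf C^2$ sentence that uses only $\exists^{=0}$ and $\exists^{=1}$.

**Theorem 6.** *Let $\underline R_q$ be the border rank of the $q\times q$ matrix multiplication tensor. Then*

$$\underline R_q\le\operatorname{cells}(\Xi_q)\le8\,\underline R_q.$$

*Consequently, $\operatorname{cells}(\Xi_q)=q^{\omega_{\mathrm{MM}}+o(1)}$, where $\omega_{\mathrm{MM}}$ is the exponent of matrix multiplication over $\mathbb C$.*

*Proof.* Split $\mathbf d=(\mathbf d_X,\mathbf d_Y,\mathbf d_Z)$. The vectors with $|\mathbf d_X|=|\mathbf d_Y|=|\mathbf d_Z|=1$ index the entries of a $q^2\times q^2\times q^2$ tensor. For such a tensor $\mathsf T$, let $g_{\mathsf T}$ equal $\mathsf T$ on these vectors and zero elsewhere. By Corollary 1, $\operatorname{cells}(\Xi_q)=\operatorname{brk}(g_{\mathsf T})$ for the matrix multiplication tensor $\mathsf T$.

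On these vectors, an exponential $\mathbf z^{\mathbf d}$ is a tensor of rank at most one. This gives the lower bound. Conversely, $g_{\mathsf T}$ is linear in $\mathsf T$, and

$$g_{\mathbf u\otimes\mathbf v\otimes\mathbf w}(\mathbf d)=\delta_1(|\mathbf d_X|)\,\delta_1(|\mathbf d_Y|)\,\delta_1(|\mathbf d_Z|)\;\mathbf u^{\mathbf d_X}\mathbf v^{\mathbf d_Y}\mathbf w^{\mathbf d_Z}$$

has border rank at most $8$ by Lemma 1. Taking sums and limits gives the upper bound. Finally, $\underline R_q=q^{\omega_{\mathrm{MM}}+o(1)}$ (Bini, 1980; Bürgisser et al., 1997, Chapter 15). ∎

### 5.5 Encoding with the Linear Order Axiom

WFOMC stays polynomial in $n$ when one predicate is required to be a linear order (Tóth and Kuželka, 2023). It is therefore natural to let an encoding use an auxiliary order. An *ordered encoding* is defined as in Definition 1, except that only expansions in which a fresh predicate $\le$ is a linear order are counted.

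Lemma 2 can now fail, because the exchange destroys the order when $b$ lies between $a$ and $a'$. Nevertheless, for the sentence $\Psi_k$ of Section 3.1, the order saves at most a logarithmic factor.

**Theorem 7.** *If $\Psi_k$ has an ordered encoding with $p$ valid cells on some domain size $n\ge4k+1$, then*

$$128\,p\ln(2p+2)\ge k-7.$$

*Hence $p=\Omega(k/\log k)$.*

*Proof.* Since $\Psi_k$ has a model on $[n]$, we have $p\ge1$. Put $s=8\lfloor k/8\rfloor$, and suppose that $s>128\,p\ln(2p+2)$. Take the perfect matchings $\mathcal M_1,\dots,\mathcal M_s$ of $[s]$ provided by Lemma 8 in Appendix B.

Inside a set $V$ of $n-k-1$ elements, choose disjoint copies $V_0,V_1,V_2$ of $[s]$, indexed modulo $3$. For each $i$, each $b\in V_{i+1}$ and each edge $\{a,a'\}$ of the copy of $\mathcal M_b$ on $V_i$, form a triple $(a,a',b)$. These triples satisfy the assumptions of Lemma 3.

Repeat the proof of that lemma, splitting $W$ according to both $\sigma$ and the order. An exchange preserves the order if $a$ and $a'$ both precede $b$. We obtain a map $\sigma$ and an order such that no triple has $\sigma(a)=\sigma(a')$ with both $a$ and $a'$ preceding $b$.

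Let $\mu_i$ be the $(s/2)$-th smallest element of $V_i$ in this order. Since the indices are cyclic, $\mu_i<\mu_{i+1}$ for some $i$. The lower half $A$ of $V_i$ then precedes the upper half $B$ of $V_{i+1}$. By Lemma 8, some $\mathcal M_b$ with $b\in B$ has an edge inside $A$ on which $\sigma$ is constant. This is a contradiction. ∎

### 5.6 Remarks on Scope

Our lower bounds count cells, not steps. They show how far the bound $\mathcal O(n^{p+1})$ can be improved by changing the encoding of a local sentence. They do not limit algorithms that treat counting directly or exploit further structure among the cells, such as those of Sun et al. (2026) or van Bremen and Kuželka (2021).

Locality cannot be dropped from Theorem 2. Suppose that exactly one element satisfies $P$, that all arcs lead from it to other elements, and that it has $k$ successors. Its signature has border rank at least $k+1$. Yet the sentence $\forall x\forall y\,(R(x,y)\Rightarrow P(x)\wedge\neg P(y))$, with the constraints $|P|=1$ and $|R|=k$, is an encoding with two cells. For nonlocal sentences and for nested counting, we obtain only the upper bounds that come from the normal form.

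## 6 Related Work

The encodings studied here originate with Van den Broeck et al. (2014) and Kuželka (2021), and a variant was given by Malhotra and Serafini (2022). The closest work is that of Tóth and Kuželka (2024), who made the number of cells the quantity to be reduced. The explicit encoding in Section 5.1 keeps their binomial weights, together with Kuželka's idea of making lower bounds on degrees tight through a cardinality constraint. Sun et al. (2026) reach a runtime degree linear in the counting parameters without producing an encoding. We know of no earlier lower bound on the number of cells of an encoding with cardinality constraints.

Without such constraints, the function $W$ is essentially a weighted graph homomorphism function. Freedman et al. (2007) bound the number of states of such functions through ranks of connection matrices. Cai and Govorov (2019) use symmetric tensor rank to handle complex weights, and they obtain sharp bounds for matchings on graphs of bounded degree. It is also known that counting perfect matchings is a limit of homomorphism functions (see Lovász, 2012). Whistler (2026) determines the least number of colors in the related edge models. Cardinality constraints allow linear combinations of homomorphism functions with coefficients depending on $n$, and Theorem 1 holds against all of these.

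The product in Lemma 3 is the graph polynomial of Alon and Tarsi (1992). Definition 3 is an affine version of border Waring rank in high degree. Lemma 6 is a counterpart, for periodic functions, of the fact that border rank and smoothable rank agree in high degree (Buczyńska and Buczyński, 2014; Dutta et al., 2024). The rank computation in Theorem 5 follows the treatment of elementary symmetric polynomials by Nisan and Wigderson (1996) and Lee (2016).

## 7 Conclusion

For local sentences, the least number of cells in an encoding with cardinality constraints and complex weights is the total border rank of the signatures. For the counting conjuncts of the $\mathbf C^2$ normal form, this number is linear in each counting parameter and is attained with fixed rational weights. For interacting quantifiers, it can be far smaller than what separate encodings give.

Two questions remain open. The first is to determine the cell number of nested and nonlocal sentences. The second is whether an auxiliary linear order helps at all: for $\Psi_k$, the ordered optimum lies between $\Omega(k/\log k)$ and $k+1$.

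## Appendix A: Encodings and Conjunctions

Fix $n$. We show that Definition 1 holds if and only if

$$\mathrm{WFOMC}(\Sigma\wedge\Theta\wedge\Upsilon,n,w,\overline w)=c\cdot\mathrm{WFOMC}(\Sigma\wedge\Gamma,n,w,\overline w)\tag{8}$$

for every $\mathbf{UFO}^2$ sentence $\Sigma$ that avoids the fresh predicates, and for all weights of the remaining predicates.

Definition 1 implies (8), even for arbitrary sentences $\Sigma$, by summing over worlds.

Conversely, fix a world $\omega$ on $[n]$. Take new unary predicates $N_1,\dots,N_n$ with $w(N_i)=t_i$, and give the predicates of $\Gamma$ unit weights. Let $\Sigma$ say that

- each element satisfies exactly one $N_i$;
- $N_i(x)$ implies the cell of $i$ in $\omega$;
- for $i\ne j$, the formula $N_i(x)\wedge N_j(y)$ implies the 2-type of $(i,j)$ in $\omega$.

Both sides of (8) are polynomials in the $t_i$. The coefficients of $t_1\cdots t_n$ are $n!\,W(\omega)$ and $n!\,c\,[\![\omega\models\Gamma]\!]$, so these are equal.

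## Appendix B: Random Matchings

**Lemma 8.** *Let $p\ge1$, and let $s>128\,p\ln(2p+2)$ be divisible by $8$. There are perfect matchings $\mathcal M_1,\dots,\mathcal M_s$ of $[s]$ with the following property. For all $A,B\subseteq[s]$ of size $s/2$ and every coloring $\sigma:A\to[p]$, some $\mathcal M_b$ with $b\in B$ has a monochromatic edge inside $A$.*

*Proof.* Choose the matchings uniformly and independently. Fix $A$, $B$ and $\sigma$, and reveal $s/8$ edges of one matching, one at a time.

Before each step, at least $s/4$ vertices of $A$ are unmatched, so at least $s/(4p)$ of them share a color. Reveal the partner of one of those. Since $s\ge8p$, the partner is another of them with probability at least

$$\frac{s/(4p)-1}{s}\ge\frac1{8p}.$$

The matching therefore has no monochromatic edge inside $A$ with probability at most $e^{-s/(64p)}$. All $s/2$ matchings indexed by $B$ fail with probability at most $e^{-s^2/(128p)}$.

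There are at most $(p+1)^s$ choices of $(A,\sigma)$ and at most $2^s$ choices of $B$. By assumption, $(2p+2)^se^{-s^2/(128p)}<1$, so suitable matchings exist. ∎
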